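# Optimal Strategyproof Mechanisms for the Social Cost of a Bridge Between Regions with Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Two regions, modeled as parallel lines with one facility each, are to be joined by a bridge that costs nothing to cross. Agents report private locations and then travel to the nearer facility. For the social cost, Qin, Wang, Lin, Fang and Liu (2026) placed the best strategyproof (SP) approximation ratio in $[2,3]$ for deterministic mechanisms and in $[1.1,2]$ for randomized ones. We close both gaps. The deterministic ratio is $2$ and is attained by a group-strategyproof (GSP) mechanism. The randomized ratio is $3/2$ and is attained by a lottery over deterministic GSP mechanisms. When GSP is required for expected costs, we lower the upper bound from $2$ to $1+1/\sqrt2$.

We also study strong group-strategyproof (SGSP) mechanisms, with $n,m\ge1$ agents in the two regions. The best deterministic ratios are $3$ for the maximum cost and $1+2\min\{m,n\}$ for the social cost. For randomized mechanisms, the infimum of the ratio is $1$ for the maximum cost. For the social cost we improve both known bounds, and when $m=n$ the infimum is $1+2n^2/(3n+1)$.

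## 1 Introduction

A bridge across a river lets some residents reach a facility closer than the one on their own bank. Its best position depends on where the residents live, and they may lie about this. The planner therefore needs a rule that makes truthful reporting safe and keeps travel distances close to optimal, without payments.

Qin et al. [2026] formalized this problem. Their social-cost mechanisms count the agents on each bank who could use a bridge, and achieve ratio $3$ deterministically and $2$ with randomization. They proved that these counts alone cannot give better ratios, and asked for the gaps to their general lower bounds to be narrowed.

To do better, a mechanism must learn how much each agent would gain. A bridge can help only one bank, and moving it outward from that bank's ideal position acts as a common price on all its users. We use this price to run a second-price auction between the total gains of the two banks. This auction is an optimal deterministic SP mechanism. Mixing a weighted version with a suitable lottery gives an optimal randomized one.

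### 1.1 Related Work

**Facility Location without Prelocated Facilities.** Approximate mechanism design without money originates with Procaccia and Tennenholtz [2013], who considered agents on a line. Lu et al. [2010] treated two facilities in general metric spaces.

**Facility Location with Prelocated Facilities.** Chan and Wang [2023] add a shortcut to a line with a fixed facility, and Chan et al. [2025] reconnect a line cut by an obstacle. In the bridge model of Z. Qin et al. [2024], every agent must cross. The closest work is Qin et al. [2026], whose model we use unchanged. Their optimal GSP mechanism for the maximum cost already deters lies by displacing the bridge outward, and we take that idea from them. Geng et al. [2026] study a more general model with private preferences over the facilities. Their deterministic social-cost bounds for the nearest-facility variant are again $2$ and $3$. Our upper bounds concern the original model only.

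**Auctions and Money Burning.** A displacement is a payment that nobody receives. Hartline and Roughgarden [2008] study such payments and, for two bidders and a different benchmark, mix a lottery with a second-price auction. Bahrani et al. [2023] run a second-price auction between groups and split the payment equally among the members who can afford it. In our auction a group bids its total value, and the value forgone by priced-out members counts toward the payment. The resulting shares are those of the constrained equal awards rule (see Aumann and Maschler [1985]). Making incentives strict with a random posted price goes back to Becker et al. [1964]; see also Fiat et al. [2013].

### 1.2 Our Results

The main results are Theorems 3, 4 and 6, which settle the optimal deterministic and randomized SP ratios for the social cost. Table 1 lists all our bounds. They hold for every $n,m\ge1$. Our mechanisms are anonymous, and the lower bounds do not assume anonymity.

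| Objective | Class | Qin et al. [2026] | This paper |
|---|---|---|---|
| Maximum cost | Det. SGSP | $[2,3]$ | $3$ |
| Maximum cost | Rand. SGSP | $[1,2]$ | $1$ (not attained) |
| Social cost | Det. SP/GSP | $[2,3]$ | $\mathbf{2}$ |
| Social cost | Rand. SP | $[1.1,2]$ | $\mathbf{3/2}$ |
| Social cost | Rand. GSP | $[1.1,2]$ | $[3/2,\ 1+1/\sqrt2]$ |
| Social cost | Det. SGSP | $[1+k,1+2k]$ | $1+2k$ |
| Social cost | Rand. SGSP | $\left[1.1,\ 1+\frac{2mn}{m+n}\right]$ | $\left[1+\frac{2k}{3k+1}\cdot\frac{2mn}{m+n},\ 1+\frac{2mn}{m+n+\sqrt{(m+1)(n+1)}}\right]$ |

*Table 1: The infimum of the approximation ratio, with $k=\min\{m,n\}$. The last interval is a single point when $m=n$.*

## 2 Model

The regions are two copies $L_1,L_2$ of $\mathbb R$. The facility of $L_1$ is at $1$ and that of $L_2$ is at $0$. A set $N$ of $n\ge1$ agents has private locations $x_i$ on $L_1$, and a set $M$ of $m\ge1$ agents has private locations $y_j$ on $L_2$. We call $N$ and $M$ the *sides*; each agent's side is public. With the bridge at $s\in\mathbb R$, the costs are
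$$c_1(x_i,s)=\min\{|x_i-1|,\ |x_i-s|+|s|\},\qquad c_2(y_j,s)=\min\{|y_j|,\ |y_j-s|+|s-1|\}.$$
The social cost $SC(s)$ is their sum, and the maximum cost $MC(s)$ is their maximum.

A mechanism maps the reports to a location or to a distribution over locations. In the latter case, individual costs and objectives are taken in expectation. We write $ALG$ for the mechanism's objective value and $OPT$ for the optimum. The mechanism is a $\gamma$-approximation if $ALG\le\gamma\cdot OPT$ on every instance.

We use the following incentive notions. Some members of a deviating coalition may keep their true reports.

- **SP:** no agent can lower her cost by misreporting.
- **GSP:** no coalition can strictly lower the cost of every member.
- **SGSP:** no coalition can lower one member's cost without raising another member's cost.
- **Universally GSP:** the mechanism is a fixed distribution over deterministic GSP mechanisms.

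SGSP implies GSP, which implies SP. Universal GSP implies SP, but it does not imply GSP for expected costs (Example 2).

**Notations.** Write $z^+=\max\{z,0\}$. The *reach* of an agent is $w_i=1-2x_i$ for $i\in N$ and $w_j=2y_j-1$ for $j\in M$. Her *value* is $v_i=\min\{1,w_i^+\}$, and she is *active* if $w_i>0$. As in Qin et al. [2026], the active agents form the sets $N_1\subseteq N$ and $M_2\subseteq M$, of sizes $n_1$ and $m_2$. Put
$$V=\sum_{i\in N}v_i,\qquad U=\sum_{j\in M}v_j .$$
The *saving* $g_i(s)$ is the distance from agent $i$ to her own facility minus her cost. For $p\ge0$, to *serve $N$ at price $p$* is to return $s=-p/2$, and to *serve $M$ at price $p$* is to return $s=1+p/2$. "Symmetry" refers to exchanging the lines and reflecting $z\mapsto1-z$. Primes mark quantities after a misreport.

**Lemma 1.**

(a) *We have $0\le g_i(s)\le v_i$. Agents of $N$ save nothing if $s\ge\frac12$, and agents of $M$ save nothing if $s\le\frac12$.*

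(b) *If the side of $i$ is served at price $p$, then $g_i=\min\{1,(w_i-p)^+\}\ge v_i-\min\{v_i,p\}$.*

(c) *For fixed $s$, the saving is a $1$-Lipschitz function of the reach.*

(d) *An active agent has cost $(1+w_i)/2-g_i(s)$.*

*Proof.* By symmetry, let $i\in N$. Then $g_i(s)=(|x_i-1|-|x_i-s|-|s|)^+$. This is $2$-Lipschitz in $x_i$, which gives (c), and it vanishes for $x_i\ge\frac12$.

Let $x_i<\frac12$. Then $|x_i-1|=(1+w_i)/2$, which gives (d). If $I_i$ is the segment between $0$ and $x_i$, then $|x_i-s|+|s|=|x_i|+2\operatorname{dist}(s,I_i)$. Hence
$$g_i(s)=\big(v_i-2\operatorname{dist}(s,I_i)\big)^+. \tag{1}$$
For $s\ge\frac12$ the distance is at least $\frac12-x_i^+=v_i/2$, which gives (a). For $s=-p/2$, twice the distance is $p$ if $w_i\le1$ and $(p+1-w_i)^+$ if $w_i>1$. This gives (b). ∎

An instance is *contested* if $n_1,m_2>0$. **All our mechanisms return $0$ if $m_2=0$, and return $1$ if $n_1=0<m_2$.** On such instances everyone receives her full saving $v_i$, so the output is optimal and nobody can gain by lying. We therefore describe mechanisms only on contested instances. There, every location leaves some active agent without a saving, so $OPT\ge\frac12$ for both objectives.

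## 3 Maximum Cost

Qin et al. [2026] give an optimal GSP mechanism for this objective, so only SGSP remains.

### 3.1 SGSP Mechanism for Maximum Cost

Returning $0$ if $n_1>0$ and $1$ otherwise is an SGSP $3$-approximation [Qin et al., 2026, Theorem 2]. We prove a matching lower bound by sharpening their argument. The proofs of Lemmas 2–4 are in Appendix A.

**Lemma 2.** *Let $f$ be an SGSP mechanism with a finite ratio for either objective. If on some instance $f$ returns $s\le\frac12$ almost surely, then every agent of $N$ almost surely receives her full saving. The symmetric statement holds for $M$.*

For $y\in[1,\frac32)$ and $\delta\in(0,\frac12)$, let $I(y,\delta)$ be the instance with one agent of $N$ at $\frac12-\delta$, the rest of $N$ at $1$, and all of $M$ at $y$.

**Lemma 3.** *Let $f$ be a deterministic SGSP mechanism with a finite ratio for either objective. Up to symmetry, $f$ returns $s<\frac12$ on every instance $I(y,\delta)$.*

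**Theorem 1.** *No deterministic SGSP mechanism has ratio below $3$ for the maximum cost.*

*Proof.* On $I(\frac32-\delta,\delta)$, Lemma 3 gives $ALG\ge\frac32-\delta$, while $MC(1)=\frac12+\delta$. Let $\delta\to0$. ∎

Randomization removes almost all of this loss. The next mechanism has parameters that will be used again in Section 4.2.

**Mechanism 1.** Fix constants $a,b,d\ge0$ with $a+b+d=1$, a weight $\lambda>0$, a cap $\tau\in\{1,\infty\}$, and $\delta\in(0,1)$. For each side $T$, let $h_T=\min\{\tau,\max_{i\in T}w_i\}$.

- *Lottery.* Return $0$ with probability $(1-\delta)a$ and $1$ with probability $(1-\delta)b$.
- *Auction.* With probability $(1-\delta)d$, serve $N$ at price $h_M/\lambda$ if $\lambda h_N\ge h_M$, and otherwise serve $M$ at price $\lambda h_N$.
- *Offer.* With probability $\delta$, draw a uniformly random side $T$ and an independent exponential price $p$ of mean $1$. Serve $T$ at price $p$ if $p<h_T$, and otherwise return $\frac12$.

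For $\lambda=1$ and $\tau=\infty$, the auction step is the maximum-cost GSP mechanism of Qin et al. [2026]. We call an agent of largest reach on her side a *leader*.

**Lemma 4.** *Mechanism 1 is SGSP for every choice of its parameters.*

**Theorem 2.** *With $d=\lambda=1$ and $\tau=\infty$, Mechanism 1 is an SGSP $(1+2\delta)$-approximation for the maximum cost. No randomized SGSP mechanism has ratio exactly $1$.*

*Proof.* We first check that the auction step is optimal. Say $h_N\ge h_M$. Every location leaves one side without savings, so $OPT\ge(1+h_M)/2$. Now serve $N$ at price $h_M$. An agent with her full saving has cost at most $OPT$. An active agent of $M$ has cost at most $(1+h_M)/2$. Each remaining agent $i$ lies in $N_1$ and has cost
$$(1+w_i)/2-(w_i-h_M)^+\le(1+h_M)/2.$$
Since savings lie in $[0,1]$, the offer step costs at most $OPT+1\le3\,OPT$. The ratio is thus at most $1+2\delta$.

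Suppose an SGSP mechanism has ratio $1$, and place all of $M$ at $\frac34$. If all of $N$ is at $0$, optimality forces $s<\frac12$ almost surely, so $s=0$ by Lemma 2. If all of $N$ is at $\frac38$, optimality forces $s>\frac12$ almost surely. In the second instance, $N$ gains by reporting $0$, a contradiction. ∎

## 4 Social Cost

By Lemma 1, the total saving is at most $\max\{V,U\}$, and it equals $V$ at $s=0$ and $U$ at $s=1$. Hence $OPT=\min\{SC(0),SC(1)\}$, as observed by Qin et al. [2026, Proposition 2].

### 4.1 GSP Mechanism for Social Cost

For $\lambda>0$, define the auction $A_\lambda$ as follows.

- If $\lambda V\ge U$, serve $N$ at the least price $p$ with $\sum_{i\in N}\min\{v_i,p\}=U/\lambda$.
- Otherwise, serve $M$ at the least price $p$ with $\sum_{j\in M}\min\{v_j,p\}=\lambda V$.

By continuity, the price exists and lies in $[0,1]$.

Let $r=n_1/m_2$. A *mixed auction* is specified by nondecreasing functions $a(r)\ge0$ and $\lambda(r)>0$ on $(0,\infty)$. We set $b(r)=a(1/r)$ and $d(r)=1-a(r)-b(r)$, and require
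$$d(r)\ge0,\qquad \lambda(1/r)=1/\lambda(r).$$
The mechanism draws $\theta$ uniformly from $(0,1)$. It returns $0$ if $\theta<a(r)$, returns $1$ if $\theta>1-b(r)$, and otherwise runs $A_{\lambda(r)}$.

**Lemma 5.** *For each fixed $\theta$, a mixed auction is a deterministic GSP mechanism.*

*Proof.* Suppose every member of a nonempty coalition $S$ strictly gains. Then the true instance is contested. All members have positive savings after the misreport, so they are active and belong to the same side.

**Case 1.** $S\subseteq N_1$. Then $U$ and $m_2$ are unchanged, and $n_1'\le n_1$. Also $n_1'\ge1$, since otherwise the output is $1$. Thus $0<r'\le r$.

The truthful output is not $0$, so $\theta\ge a(r)\ge a(r')$. The new output is not $1$, so $\theta\le1-b(r')\le1-b(r)$. Hence the auction runs on both instances, and after the misreport it serves $N$ at some price $p'\le1$.

Every $i\in S$ has $w_i>p'$ by Lemma 1(b), so $\min\{v_i,p'\}=p'\ge\min\{v_i',p'\}$. Therefore
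$$V\ge\sum_{i\in N}\min\{v_i,p'\}\ge\sum_{i\in N}\min\{v_i',p'\}=\frac U{\lambda(r')}\ge\frac U{\lambda(r)}.$$
So the truthful auction serves $N$ at a price at most $p'$, and no member gains.

**Case 2.** $S\subseteq M_2$. In the same way, the reported instance is contested, $r'\ge r$, and the auction runs on both instances. After the misreport it serves $M$ at a price $p'$, and $U'>\lambda(r')V$ forces $p'<1$. Every $j\in S$ thus has $v_j>p'$, so
$$U>\sum_{j\in M}\min\{v_j,p'\}\ge\lambda(r')V\ge\lambda(r)V.$$
The truthful auction serves $M$ at a price at most $p'$, and again no member gains. ∎

**Lemma 6.** *Let $\varepsilon\ge0$. A mixed auction is a $(1+2\varepsilon)$-approximation for the social cost if, with $a,d,\lambda$ evaluated at $r$,*
$$a+d\min\{1,\lambda t\}\le(a+\varepsilon)t+\varepsilon r\qquad\text{for all }r>0,\ t\in[0,r]. \tag{2}$$

*Proof.* By Lemma 1(b), the agents of $M$ together save at least $U-\min\{U,\lambda V\}$ in $A_\lambda$. The expected total saving is therefore at least $aV+bU+d(U-\min\{U,\lambda V\})$. Put $t=V/m_2\le r$. Using $U\le m_2$ and then (2),
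$$
\begin{aligned}
ALG-SC(1)&\le aU-aV+d\min\{U,\lambda V\}\\
&\le m_2\big(a-at+d\min\{1,\lambda t\}\big)\le\varepsilon(V+n_1).
\end{aligned}
$$
Lemma 1(d) gives $SC(1)\ge(n_1+V)/2$, so $ALG\le(1+2\varepsilon)SC(1)$.

Likewise, $N$ saves at least $V-\min\{V,U/\lambda\}$ in $A_\lambda$. The same calculation, with (2) applied at $1/r$, gives $ALG\le(1+2\varepsilon)SC(0)$. ∎

**Mechanism 2.** Run $A_1$.

**Theorem 3.** *Mechanism 2 is a deterministic GSP $2$-approximation for the social cost.*

*Proof.* This is the mixed auction with $a=0$ and $\lambda=1$, so it is GSP by Lemma 5. For $\varepsilon=\frac12$, condition (2) reads $\min\{1,t\}\le(t+r)/2$, which holds because $t\le r$. ∎

**Example 1.** For $n=m=1$, $x_1=0$ and $y_1=1$, Mechanism 2 returns $-\frac12$. Here $ALG=2$ and $OPT=1$.

No deterministic SP mechanism has ratio below $2$ [Qin et al., 2026, Theorem 6], so Theorem 3 is optimal. Appendix A includes a short proof of their bound for all $n,m\ge1$.

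**Mechanism 3.** Return $0$ with probability $\frac{n_1^2}{(n_1+m_2)^2}$ and $1$ with probability $\frac{m_2^2}{(n_1+m_2)^2}$. With the remaining probability, run $A_\lambda$ with $\lambda=\sqrt{n_1/m_2}$.

**Theorem 4.** *Mechanism 3 is universally GSP, hence SP, and is a $\frac32$-approximation for the social cost.*

*Proof.* This is the mixed auction with $a=r^2/(1+r)^2$, $d=2r/(1+r)^2$ and $\lambda=\sqrt r$. Lemma 5 shows that it is universally GSP. Since $2\sqrt r\le1+r$,
$$a\le\frac r4\qquad\text{and}\qquad d\lambda\le\frac r{1+r}=\sqrt a\le a+\frac14 .$$
Thus (2) holds with $\varepsilon=\frac14$. ∎

A coalition containing agents of both sides can still gain in expectation.

**Example 2.** Let $n=m=2$, with $N$ at $0$ and $M$ at $1$. Under Mechanism 3 each agent saves $\frac14$. Suppose one agent of $N$ reports $1$, and both agents of $M$ report slightly more than $\frac12$. Then each agent of $N$ saves almost $\frac59$, and each agent of $M$ saves $\frac49$.

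We prevent such deviations by making the intervals $J(r)=[a(r),1-b(r)]$ either equal or non-overlapping. Let $\varepsilon_0=\sqrt2/4$ and $\rho=1+\sqrt2$, so that
$$\varepsilon_0/\rho=\tfrac12-\varepsilon_0,\qquad\varepsilon_0(\rho+1/\rho)=1.$$

**Mechanism 4.** Run the mixed auction with $\lambda(r)=\sqrt r$ and
$$a(r)=\begin{cases}\varepsilon_0r,&r<1/\rho,\\ \frac12-\varepsilon_0,&1/\rho\le r\le\rho,\\ 1-\varepsilon_0/r,&r>\rho.\end{cases}$$

**Theorem 5.** *Mechanism 4 is both GSP and universally GSP, and is a $(1+1/\sqrt2)$-approximation for the social cost.*

*Proof.* Universal GSP follows from Lemma 5. For GSP, note that $J(r)=[\frac12-\varepsilon_0,\frac12+\varepsilon_0]$ when $1/\rho\le r\le\rho$. For other $r$, it is a single point outside this interval. Both endpoints are nondecreasing in $r$.

Suppose all members of $S$ strictly gain in expectation. Then they are active and the true instance is contested. The reported instance is also contested, since otherwise the active agents of the unserved side belong to $S$ and save nothing.

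**Case 1.** $J(r')=J(r)$. The three probabilities are unchanged, so all members strictly gain in the auction alone. This contradicts Lemma 5 with $a=0$ and $\lambda=\sqrt r$.

**Case 2.** $J(r')\ne J(r)$. Say $r'<r$, the other case being symmetric. Then $\max J(r')\le\min J(r)$. An agent $i\in N$ saves at least $v_i\min J(r)$ under truthful reports, and at most $v_i\max J(r')$ after the misreport. Hence $S\subseteq M_2$. But then $r'\ge r$, a contradiction.

It remains to verify (2) with $\varepsilon=\varepsilon_0$. Outside $[1/\rho,\rho]$ we have $d=0$, so it suffices that $a\le\varepsilon_0r$. This is an equality for $r<1/\rho$. For $r>\rho$ it follows from $\varepsilon_0(r+1/r)\ge1$.

For $r\in[1/\rho,\rho]$, condition (2) reads
$$\tfrac12-\varepsilon_0+2\varepsilon_0\min\{1,t\sqrt r\}\le\tfrac t2+\varepsilon_0r .$$
It holds at $t=0$ because $r\ge1/\rho$. The left side is affine up to $t=r^{-1/2}$ and constant afterwards, so it suffices to check $t=\min\{r,r^{-1/2}\}$.

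- For $r\ge1$, we need $\frac12+\varepsilon_0\le\frac12r^{-1/2}+\varepsilon_0r$. Equality holds at $r=1$, and the right side has derivative at least $\varepsilon_0-\frac14>0$.
- For $r\le1$, we need $\frac12-\varepsilon_0+2\varepsilon_0r^{3/2}\le(\frac12+\varepsilon_0)r$. By convexity, only the endpoints need checking. Equality holds at $r=1$. At $r=1/\rho$ the inequality becomes $2\varepsilon_0\sqrt r\le\frac12$, which holds since $1/\rho<\frac12$. ∎

We turn to the randomized lower bound, which must allow arbitrary distributions on $\mathbb R$. Consider an SP mechanism with one agent on each line. For $v,u\in[0,1]$, let $P(v,u)$ and $Q(v,u)$ be the expected savings of the agents at $x_1=(1-v)/2$ and $y_1=(1+u)/2$, respectively. Define
$$X(t)=P(1,t)+Q(t,1),\qquad Y(t)=Q(1,t)+P(t,1).$$

**Lemma 7.** *Let $\ell\ge1$. If $X(t)+Y(t)/\ell\ge2-\eta(1+t)$ for all $t\in[0,1]$, then $\eta\ge\frac{2\ell}{3\ell+1}$.*

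*Proof.* Let $\pi(v,u)$ be the probability that $s<\frac12$. An agent of $N$ with value $\bar v$ may report $v$. By Lemma 1(a) and (c), her saving is then at least $P(v,u)-|v-\bar v|\,\pi(v,u)$. The same reasoning applies to $M$. So SP gives, for all arguments in $[0,1]$,
$$
\begin{aligned}
P(v,u)-P(\bar v,u)&\le|v-\bar v|\,\pi(v,u),\\
Q(v,u)-Q(v,\bar u)&\le|u-\bar u|\,(1-\pi(v,u)).
\end{aligned}\tag{3}
$$
In particular, $Y$ is continuous. Also $P(0,u)=Q(v,0)=0$.

Fix $t\in(0,1)$ and an integer $K\ge1$. Put $\Delta=t/K$ and $t_i=i\Delta$. All sums below run from $1$ to $K$. By (3),
$$P(t_i,t_j)-P(t_{i-1},t_j)+Q(t_i,t_j)-Q(t_i,t_{j-1})\le\Delta .$$
Summing over $i,j$ and multiplying by $\Delta$ gives
$$\Delta\sum_j\big(P(t,t_j)+Q(t_j,t)\big)\le t^2. \tag{4}$$
Two more applications of (3), the second by telescoping, give
$$P(1,t_j)\le P(t,t_j)+(1-t)\pi(1,t_j),\qquad Q(1,t)\le\Delta\sum_j\big(1-\pi(1,t_j)\big).$$
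Combining them cancels the probabilities:
$$\Delta\sum_jP(1,t_j)+(1-t)Q(1,t)\le\Delta\sum_jP(t,t_j)+t(1-t).$$
Add the same inequality with the agents exchanged, and apply (4):
$$\Delta\sum_jX(t_j)+(1-t)Y(t)\le2t-t^2 .$$
Now substitute the assumed lower bound on $X(t_j)$. Only the continuous function $Y$ remains, so letting $K\to\infty$ yields
$$(1-t)Y(t)\le\frac1\ell\int_0^tY(z)\,dz+\eta t-\Big(1-\frac\eta2\Big)t^2 .$$
With $W(t)=\int_0^t(Y(z)-\eta z)\,dz$, this becomes
$$(1-t)\frac{dW}{dt}-\frac{W(t)}\ell\le\Big(\frac{3\ell+1}{2\ell}\,\eta-1\Big)t^2. \tag{5}$$
The function $(1-t)^{1/\ell}W(t)$ vanishes at $0$ and at $1$. By Rolle's theorem, the left side of (5) is zero at some $t\in(0,1)$. Hence $\eta\ge2\ell/(3\ell+1)$. ∎

**Theorem 6.** *No randomized SP mechanism has ratio below $\frac32$ for the social cost.*

*Proof.* Take an SP $(1+2\varepsilon)$-approximation. Fix all but one agent of each side at their own facility, where they have cost zero. This leaves an SP mechanism for two agents.

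At $(v,u)=(1,t)$, the location $0$ has total saving $1$ and social cost $(1+t)/2$. Therefore
$$P(1,t)+Q(1,t)\ge1-\varepsilon(1+t).$$
Adding the symmetric inequality gives $X(t)+Y(t)\ge2-2\varepsilon(1+t)$. Lemma 7 with $\ell=1$ yields $2\varepsilon\ge\frac12$. ∎

### 4.2 SGSP Mechanism for Social Cost

Let $k=\min\{m,n\}$. Qin et al. [2026, Theorem 9] give a deterministic SGSP $(1+2k)$-approximation. We show that it is optimal.

**Theorem 7.** *No deterministic SGSP mechanism has ratio below $1+2k$ for the social cost.*

*Proof.* On $I(1,\delta)$, Lemma 3 gives $ALG\ge m+\frac12-\delta$, while $SC(1)=\frac12+\delta$. Letting $\delta\to0$ gives ratio at least $1+2m$. The symmetric alternative in Lemma 3 gives $1+2n$. ∎

For randomized mechanisms, put $R=\sqrt{(m+1)(n+1)}$ and $D=m+n+R$.

**Mechanism 5.** Run Mechanism 1 with
$$a=\frac nD,\qquad b=\frac mD,\qquad d=\frac RD,\qquad\lambda=\frac{n(m+1)}{mR},\qquad\tau=1 .$$

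**Theorem 8.** *For every $\delta\in(0,1)$, Mechanism 5 is SGSP and has ratio at most $1+\frac{2mn}{D}+2\delta\max\{m,n\}$ for the social cost.*

*Proof.* The parameters do not depend on the reports, so SGSP follows from Lemma 4. With $\varepsilon=mn/D$, they satisfy
$$ma=nb=\varepsilon,\qquad md\lambda=a+\varepsilon,\qquad nd/\lambda=b+\varepsilon .$$
Condition on the offer step not being chosen. In the auction, each $j\in M$ falls short of her full saving by at most $\lambda h_N$. Indeed, either this is her price, or $M$ loses and $v_j\le h_M\le\lambda h_N$. Her expected shortfall is thus at most $a+d\lambda h_N$. A leader of $N$ saves at least $ah_N$ in expectation. So the expected social cost exceeds $SC(1)$ by at most
$$m(a+d\lambda h_N)-ah_N=\varepsilon(1+h_N)\le2\varepsilon\,SC(1).$$
Likewise, it exceeds $SC(0)$ by at most $n(b+dh_M/\lambda)-bh_M=\varepsilon(1+h_M)\le2\varepsilon\,SC(0)$.

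The offer step costs at most $OPT+\max\{m,n\}\le(1+2\max\{m,n\})OPT$. Averaging proves the bound. ∎

**Theorem 9.** *No randomized SGSP mechanism has ratio below $1+\frac{2k}{3k+1}\cdot\frac{2mn}{m+n}$ for the social cost.*

*Proof.* Take an SGSP $(1+2\varepsilon)$-approximation. Restrict it to instances with all of $N$ at $(1-v)/2$ and all of $M$ at $(1+u)/2$. Each side can deviate as a coalition, so the restriction is an SP mechanism for two agents. Let $P,Q$ be its per-agent savings.

Let $I$ be the instance with $(v,u)=(1,t)$. Obtain $\tilde I$ by moving all but one agent of $M$ to $0$. Let $\tilde P$ and $\tilde Q$ be the expected savings in $\tilde I$ of an agent of $N$ and of the unmoved agent of $M$.

At $I$, the side $M$ can report $\tilde I$, so $\tilde Q\le Q(1,t)$. At $\tilde I$, it can report $I$, and its members at $0$ are indifferent to the outcome. Hence $\tilde Q=Q(1,t)$. At $I$, the coalition $N\cup M$ can therefore report $\tilde I$ without harming $M$, and so $\tilde P\le P(1,t)$.

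In $\tilde I$, the location $0$ has total saving $n$ and social cost $(1+t)/2$. Thus $n\tilde P+\tilde Q\ge n-\varepsilon(1+t)$. Since $k\le n$,
$$P(1,t)+\frac{Q(1,t)}k\ge1-\frac\varepsilon n(1+t).$$
Add the symmetric inequality and apply Lemma 7 with $\ell=k$. This gives $\varepsilon\left(\frac1n+\frac1m\right)\ge\frac{2k}{3k+1}$, as required. ∎

For $m=n$, Theorems 8 and 9 show that the infimum of the ratio is $1+\frac{2n^2}{3n+1}$.

## 5 Conclusions and Open Problems

Treating the displacement of the bridge as a price gives the optimal SP ratios for the social cost: $2$ deterministically and $3/2$ with randomization. We also determined both deterministic SGSP ratios and the infimum of the randomized SGSP ratio for the maximum cost.

Two gaps remain, both for randomized mechanisms and the social cost. Under GSP for expected costs, the ratio lies between $3/2$ and $1+1/\sqrt2$. Under SGSP with $m\ne n$, our bounds are within a factor of two but do not meet. It is also open whether ratio $2$ is achievable in the nearest-facility variant of Geng et al. [2026].

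## A Supplementary Material: Deferred Proofs

**Proof of Lemma 2.** If all agents are at $0$, the optimum is zero and only $s=0$ attains it. So $f$ returns $0$ there almost surely. At the given instance, the agents of $M$ save nothing. If everyone reports $0$, nobody is harmed and all of $N$ receive their full savings. By SGSP, they must already have them. ∎

**Proof of Lemma 3.** Place all of $N$ at $0$ and all of $M$ at $1$. By Lemma 2 and (1), the output is $0$ or $1$. Up to symmetry, it is $0$.

Now move all of $M$ to $y$. If the output were at least $\frac12$, Lemma 2 and the symmetric form of (1) would place it in $[1,y]$. Since $y<\frac32$, such a location gives a positive saving to an agent of $M$ at $1$. Then $M$ could manipulate the first instance. Hence the output is below $\frac12$, and by Lemma 2 it is $0$.

At $I(y,\delta)$, the side $N$ can thus obtain $s=0$ by reporting $0$. Its members at $1$ are indifferent, and its active member would save $2\delta$. By SGSP she must already have a positive saving, so the output is below $\frac12$. ∎

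**Proof of Lemma 4.** Let the true instance be contested, and let a coalition misreport without harming any member. We show that nobody gains.

Under truthful reports, each leader has a positive expected saving from the offer step. If the reported instance were uncontested, a leader of the unserved side would have misreported and would save nothing. So the reported instance is contested, and the lottery step is unaffected. For each side $T$ we have two facts.

1. If $h_T'>h_T$, then $h_T<\tau$, so $w_i\le h_T$ for all $i\in T$. Prices of at least $h_T$ then give $T$ no saving.
2. If $h_T'<h_T$, every leader of $T$ has misreported. She strictly loses in the offer step, because the prices in $(h_T',h_T)$ are now declined.

In particular, nobody gains in the offer step.

Let $T$ be the side served by the auction after the misreport, and let $\bar T$ be the other side. If $h_{\bar T}'<h_{\bar T}$, a leader of $\bar T$ is in the coalition, saves nothing in the auction, and loses in the offer step. This is excluded, so $h_{\bar T}'\ge h_{\bar T}$.

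Let $p$ be the price that $T$ faces under truthful reports, namely $h_M/\lambda$ for $N$ and $\lambda h_N$ for $M$. The new price satisfies $p'\ge p$. If $T$ also wins the truthful auction, nobody gains in this step. Otherwise $h_T\le p\le p'$, and $T$ can have become the winner only if $h_T'>h_T$. By the first fact, its agents save nothing at price $p'$. So nobody gains in any step. ∎

**The deterministic lower bound of Qin et al.** Reduce a deterministic SP mechanism to two agents as in Theorem 6. At $(v,1)$ we have $SC(1)=(1+v)/2\le1$ and
$$ALG-SC(1)=1-P(v,1)-Q(v,1)\ge0.$$
The ratio is therefore at least $2-P(v,1)-Q(v,1)$. If $P(1,1)=Q(1,1)=0$, this bound is $2$. Otherwise, by symmetry, assume $P(1,1)>0$. By (3), $P(\cdot,1)$ is continuous, and it vanishes at $0$. So it takes arbitrarily small positive values, and at those points $Q(v,1)=0$ by Lemma 1(a). The ratio is again at least $2$. ∎
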